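# On the cycle-sequence theorem for multi-objective integer network flow problems: a short proof

Claude

*Autonomous unpublished manuscript*

*Keywords:* Multi-objective integer programming; Multi-objective network flows; Supported efficient solutions; Connectedness

**Abstract**

This paper gives a short proof of a theorem of Eusébio and Figueira on multi-objective integer network flows. The theorem states that, within a maximally non-dominated facet, every supported non-dominated vector is attained along a cycle-sequence joining two given solutions with extreme images. As in the original definition, a step of the sequence may use tightened arc bounds. The proof rests on a symmetry: if a flow $w$ lies arc by arc between two flows $x$ and $z$, then so does the flow $x+z-w$. It needs no branching, second best flows, flow decomposition theorem or cycle optimality condition. It applies to any non-dominated facet and any integer end points with images in it, and it gives sequences of at most $2n$ steps in a network with $n$ arcs.

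## 1. Introduction

Network flow models with several objectives usually have many efficient solutions. In the multi-objective integer network flow (MOINF) problem, those that minimize a positively weighted sum of the objectives are the natural ones to compute first. They need not lie on the vertices or edges of the flow polytope, so simplex pivots can miss them. Eusébio and Figueira [6, Theorem 2.1] showed that augmentations along cycles reach them. Their theorem, whose terms are defined in Sections 2 and 3, is the following.

> Suppose that $x'$ and $x''$ are integer flows whose images are supported-extreme non-dominated vectors of one maximally non-dominated facet $F$. Then each supported non-dominated vector of $F$ is the image of an efficient solution in a cycle-sequence from $x'$ to $x''$.

We know of two routes to this result in the literature:

1. *Binary partition.* The proof in [6] passes from facets to weights through results of Dauer and Gallagher [5] and Gal [7]. It obtains a cycle of cost zero from Hamacher's second best flow algorithm [8], splits the feasible region, and follows the desired solution through the resulting cases.
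2. *Flow decomposition.* The difference of two flows is a sum of residual cycles [1]. If both flows are optimal, the negative-cycle optimality condition forces each cycle to have cost zero. Könen, Schmidt and Spisla [11, Section 2] recall this in their work on enumerating optimal flows (see [10,12] for the multi-objective problem). To deduce the theorem, one takes a sign-compatible decomposition, checks that its partial sums are feasible, and chooses bounds that make each augmentation maximal. Borgwardt and Viss [3, Corollary 7] construct such integral sign-compatible walks for all totally unimodular systems. This is the shortest earlier route known to us.

The proof given here is one induction on the number of arcs where two optimal flows $x$ and $z$ differ. We take $x$ and $z$ themselves as the arc bounds. With these bounds *any* residual cycle gives a valid step towards $z$, and the new flow $w$ is optimal because its reflection $x+z-w$ is feasible. There is no decomposition to establish beforehand, no partial sum to check, and no cycle cost to examine. The only quoted result is the weighted-sum theorem of linear multi-objective programming. It supplies the weights that the definition of a cycle-sequence requires, and it involves neither networks nor integrality.

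The ingredients are classical. Finding a cycle by walking along a circulation and then saturating it is the basic step in the proof of flow decomposition [1]. Adding a vector to one optimal solution while subtracting it from another is the exchange argument used in the proximity theorem of Cook, Gerards, Schrijver and Tardos [4]. Our contribution is to combine them into a direct proof of the theorem of [6].

Section 2 fixes the notation. Section 3 contains the proof (Proposition 3.1 and Theorem 3.1), followed by two consequences. Section 4 gives an example, which also shows that tightened bounds cannot be avoided. Section 5 concludes.

## 2. The multi-objective network flow problem

Let $\mathcal N$ be a directed network with node set $\mathcal S$ and a set $\mathcal A$ of $n$ arcs. Each arc $a$ has finite integer bounds $l_a\le u_a$, and each node $k$ has an integer supply $b_k$. Let $C$ be a $p\times n$ cost matrix. The MOINF problem is

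$$\text{“minimize”}\quad f(x)=Cx \tag{1}$$

$$\text{subject to:}\quad \sum_{a\text{ leaving }k}x_a-\sum_{a\text{ entering }k}x_a=b_k\quad\forall k\in\mathcal S, \tag{1.a}$$

$$l_a\le x_a\le u_a,\quad x_a\text{ integer}\quad\forall a\in\mathcal A. \tag{1.b}$$

Write $X^I$ for its finite set of feasible solutions, and put $Y^I=f(X^I)$, $X=\mathrm{Conv}(X^I)$ and $Y=f(X)$.

A vector $y$ is *non-dominated* in $Y$ if no other vector of $Y$ is componentwise at most $y$. Its inverse images in $X$ are then *efficient*. The same terms apply to $Y^I$ and $X^I$. A non-dominated vector of $Y^I$ is *supported* if it lies on the boundary of $Y+\mathbb R^p_{\ge0}$, and *supported-extreme* if it is a vertex of that set.

Following [6], a *facet* is the intersection of $Y$ with a supporting hyperplane, whatever its dimension. It is *non-dominated* if all its points are non-dominated in $Y$. It is *maximally non-dominated* if, in addition, no larger non-dominated facet contains it.

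Let $\Lambda=\{\lambda\in\mathbb R^p:\sum_k\lambda_k=1,\ \lambda_k>0\text{ for all }k\}$. The following standard result holds for any polytope $X$ (see [9] or [13, p. 215]).

**Theorem 2.1.** *A point of $X$ is efficient if and only if it minimizes $\lambda^TCx$ over $X$ for some $\lambda\in\Lambda$.*

## 3. A reflection argument for MOINF problems

We first recall the notions of [6] that occur in the theorem. A *restriction* $\mathcal N'$ of $\mathcal N$ is the same network with integer bounds $l',u'$ satisfying $l\le l'\le u'\le u$. Its integer flows form a set $B\subseteq X^I$, and for $\lambda\in\Lambda$ it defines the parametric problem

$$\min\{\lambda^TCx:\ x\in B\}. \tag{2}$$

We call $\lambda^TCx$ the *cost* of $x$. A solution is *$\lambda$-optimal* if it solves (2) with $B=X^I$. Such a solution is efficient, since the weights are positive.

For $x\in B$, the *residual network* $\mathcal N'(x)$ contains a forward copy of each arc $a$ with $x_a<u'_a$, of capacity $u'_a-x_a$. It also contains a reversed copy of each arc $a$ with $x_a>l'_a$, of capacity $x_a-l'_a$. A *cycle* is a simple directed cycle of $\mathcal N'(x)$ that does not use both copies of one arc. *Augmenting* by $\delta$ along a cycle adds $\delta$ to the flow on its forward arcs and subtracts $\delta$ on its reversed arcs. This preserves (1.a).

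**Definition 3.1** ([6]). Let $\delta$ be the least capacity on a cycle of $\mathcal N'(x)$. Augmenting by $\delta$ gives a *cycle-adjacent* solution of $x$ in $\mathcal N'$. Augmenting by an integer strictly between $0$ and $\delta$ gives a *cycle-intermediate* solution. A *cycle-sequence* is a sequence of $\lambda$-optimal solutions in which each term after the first is cycle-adjacent to its predecessor in some restriction of $\mathcal N$. The solutions *in* the sequence are its terms and the cycle-intermediate solutions of its steps.

The restriction, that is, the problem of type (2), may change from step to step. This is so in the definition, the proof and the example of [6]. Section 4 shows that the theorem would be false if all steps had to be taken in $\mathcal N$ itself.

**Proposition 3.1.** *Let $\lambda\in\Lambda$, and let $x$ and $z$ be $\lambda$-optimal solutions that differ on $d$ arcs. Then a cycle-sequence of $\lambda$-optimal solutions leads from $x$ to $z$ in at most $d$ steps.*

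**Proof.** We use induction on $d$, the case $d=0$ being trivial. For $d>0$, let $\mathcal N'$ be the restriction with bounds

$$l'_a=\min\{x_a,z_a\},\qquad u'_a=\max\{x_a,z_a\}.$$

The network $\mathcal N'(x)$ consists of one copy of each arc with $x_a\ne z_a$. This copy has capacity $|z_a-x_a|$ and is forward exactly when $x_a<z_a$. Since $x$ and $z$ both satisfy (1.a), the total capacity entering any node equals the total capacity leaving it. A walk that starts along a residual arc can therefore always be continued, and so it closes a cycle.

Let $w$ be the cycle-adjacent solution given by this cycle. It lies between $x$ and $z$, so it agrees with $z$ wherever $x$ does. It also agrees with $z$ on an arc of least capacity in the cycle. Hence $w$ and $z$ differ on fewer than $d$ arcs.

The reflection $x+z-w$ is integer, satisfies (1.a) and lies between $x$ and $z$, so it belongs to $X^I$. The costs of $w$ and $x+z-w$ add up to twice the minimum, and neither is below the minimum. Thus $w$ is $\lambda$-optimal, and the induction hypothesis applies to $w$ and $z$. □

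**Theorem 3.1.** *Let $F$ be a non-dominated facet of $Y$, and let $x^{(1)},\dots,x^{(r)}\in X^I$ have their images in $F$. Then there is a cycle-sequence of efficient solutions from $x^{(1)}$ to $x^{(r)}$ that has every $x^{(q)}$ as a term and takes at most $(r-1)n$ steps.*

**Proof.** Since $F$ is convex, the mean of the $x^{(q)}$ has its image in $F$, and so it is efficient in $X$. By Theorem 2.1, it has minimum cost over $X$ for some $\lambda\in\Lambda$. This minimum is the mean of the costs of the $x^{(q)}$, so each $x^{(q)}$ is $\lambda$-optimal. Join each $x^{(q)}$ to the next by Proposition 3.1. □

The theorem of Eusébio and Figueira is the case $r=3$. Indeed, a supported non-dominated vector of $F$ equals $f(x)$ for some $x\in X^I$, and the list $x',x,x''$ gives the required sequence, with at most $2n$ steps. If instead we list between $x'$ and $x''$ all integer solutions with image in $F$, a single sequence attains all these vectors.

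**Remark 3.1.** The sequence never leaves the facet. Let $h$ be a linear function whose set of minimizers over $Y$ is $F$. If $f(x),f(z)\in F$ in the proof of Proposition 3.1, then $h(f(w))+h(f(x+z-w))$ is twice the minimum of $h$, so $f(w)\in F$. The cycle-intermediate solutions have their images in $F$ by convexity.

**Remark 3.2.** Each step can be realized by tightening at most one bound of $\mathcal N$. Keep the bound that $w$ reaches on an arc of least capacity in the cycle, and restore all the others. The least capacity on the cycle does not change.

The rest of this section is not needed for the theorem. It shows that Proposition 3.1 also serves the two purposes for which the theorem is used in [6].

Let $X_\Lambda$ be the set of solutions that are $\lambda$-optimal for some $\lambda\in\Lambda$. By Theorem 2.1, it contains every integer solution whose image lies in a non-dominated facet. For $p\ge3$, the boundary definition of "supported" can admit further solutions (see [10]), and we make no claim about those.

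**Proposition 3.2.** *Any two solutions of $X_\Lambda$ are joined by a concatenation of cycle-sequences.*

**Proof.** Fix $x\in X_\Lambda$, and let $R$ be the set of solutions reached from $x$ in this way. The weights for which a given solution is optimal form a closed subset of $\Lambda$. Take the union of these subsets over $R$, and their union over $X_\Lambda\setminus R$. Both unions are finite, hence closed. They cover $\Lambda$, and they are disjoint by Proposition 3.1. Since $\Lambda$ is connected and the first union is non-empty, the second is empty. Hence $R=X_\Lambda$. □

This passage from one weight vector to all of them is standard. See [2] for related criteria with two objectives.

### 3.1. The correctness and complexity of the enumeration algorithm

For a fixed $\lambda\in\Lambda$, Step 2 of Algorithm 1 in [6] starts with a list containing one pair $(x,\mathcal N)$, where $x$ is $\lambda$-optimal, and records $x$. It then repeats the following until the list is empty:

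1. Remove a pair $(x,\mathcal N')$. If $\mathcal N'(x)$ has no cycle of cost zero, that is, none along which augmentation preserves the cost, discard the pair.
2. Otherwise, record the cycle-adjacent solution $w$ given by such a cycle. On an arc $a$ of least capacity in the cycle, split the permitted values into two integer intervals, one with end point $x_a$ and the other containing $w_a$. Add the two resulting restrictions to the list, paired with $x$ and $w$, respectively.

The algorithm in [6] also records cycle-intermediate solutions, which does not affect what follows. The counting argument below is the usual one for binary partition [8,11].

**Proposition 3.3.** *If there are $K$ $\lambda$-optimal solutions, the procedure records exactly these solutions and examines $2K-1$ pairs.*

**Proof.** All recorded solutions have minimum cost. Each split divides the $\lambda$-optimal solutions of a restriction into two non-empty sets, so the procedure generates a finite binary tree.

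Suppose that the restriction in a pair $(x,\mathcal N')$ admits a $\lambda$-optimal solution $z\ne x$. Its bounds enclose both $x$ and $z$, so the cycle found in the proof of Proposition 3.1 is also a cycle of $\mathcal N'(x)$. That cycle has cost zero, and the pair is therefore split. Thus each leaf contains exactly one $\lambda$-optimal solution, which has been recorded. The tree has $K$ leaves and $2K-1$ nodes. □

## 4. An illustrative example

Consider five nodes with $b_1=2$, $b_5=-2$ and $b_2=b_3=b_4=0$. There are six arcs, each with bounds $0$ and $2$, and two objectives.

| Arc | (1,3) | (1,2) | (2,3) | (3,5) | (3,4) | (4,5) |
|---|---|---|---|---|---|---|
| First cost | 1 | 0 | 0 | 3 | 0 | 0 |
| Second cost | 0 | 1 | 0 | 0 | 3 | 0 |
| Flow | $s$ | $2-s$ | $2-s$ | $t$ | $2-t$ | $2-t$ |

The last row describes all feasible solutions. We write them as $[s,t]$, with $s,t\in\{0,1,2\}$. Their images $(s+3t,\ 8-s-3t)$ are nine distinct vectors on the segment from $(0,8)$ to $(8,0)$. This segment is the only maximally non-dominated facet, and every solution is optimal for $\lambda=(\frac12,\frac12)$.

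Take $x'=[0,0]$, $x=[1,1]$ and $x''=[2,2]$. The restriction between $x'$ and $x$ has bounds $0$ and $1$ on the arcs $(1,3)$ and $(3,5)$, and bounds $1$ and $2$ on the others. Its residual network at $x'$ consists of the cycles $1-3-2-1$ and $3-5-4-3$. The first leads to $w=[1,0]$, whose reflection is $[0,1]$. Continuing in this way gives the cycle-sequence

$$[0,0],\ [1,0],\ [1,1],\ [2,1],\ [2,2],$$

with images $(0,8)$, $(1,7)$, $(4,4)$, $(5,3)$ and $(8,0)$.

Suppose now that every step had to use the original bounds. The only cycles are the two triangles, in either direction, so a step would set one of $s,t$ to $0$ or $2$ and leave the other unchanged. Starting from $x'$, every term would have both coordinates in $\{0,2\}$, and every cycle-intermediate solution would have one such coordinate. The supported non-dominated vector $(4,4)$, whose only inverse image in $X^I$ is $[1,1]$, would never be attained. The restrictions in Definition 3.1 are therefore necessary.

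## 5. Conclusions

The cycle-sequence theorem of Eusébio and Figueira follows from two facts about the network whose bounds are given by two distinct optimal flows. Its residual network at either flow contains a cycle, by conservation of flow, and all its flows are optimal, by reflection. The proof needs neither maximality of the non-dominated facet nor extreme end points, and it bounds the length of the sequence independently of the capacities. The same two facts justify the enumeration of all optimal flows for a given positive weight vector.
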